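# Denoising of Sampled Harmonic Functions: Exact Minimax Risk and the Critical Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D\ni0$ be a bounded convex domain in $\mathbb R^d$, $d\ge2$. A function $f$, harmonic and bounded by $R$ in $ND$, is observed on $\mathbb Z^d\cap ND$ in white Gaussian noise of level $\sigma\le R$. Juditsky and Nemirovski proved that for $d\le4$ sampled harmonic functions are "well-filtered", with a bias parameter of order $R$. We answer two questions raised by their result:

- how large can $R$ be if $f(0)$ is to be recovered at the parametric rate?
- how small can the bias of a filter of order $T$ be made?

Put $r=(\gamma^{-1}\ln(R/\sigma))^{(d-1)/d}$, where $\gamma=\gamma(d)$ is an explicit constant, and suppose that $r/N\to a$ as $N\to\infty$. If $a<\operatorname{dist}(0,\partial D)$, the minimax risk is parametric, and we find its exact asymptotics. If $a>\operatorname{dist}(0,\partial D)$, no estimate is asymptotically better in the worst case than the single observation at the origin. For functions harmonic and bounded by $R$ in the window of the filter, bias of order $R\exp\{-cT^{d/(d-1)}\}$ is compatible with parametric variance for every $c<\gamma$ and for no $c>\gamma$. As a by-product, we obtain a sharp Liouville theorem on $\mathbb Z^d$ for entire harmonic functions of order $d/(d-1)$.

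## 1 Introduction

We study the recovery of a complex-valued signal $(s_\tau)$ on $\mathbb Z^d$ from the observations

$$y_\tau=s_\tau+\sigma\epsilon_\tau, \tag{1}$$

where all real and imaginary parts of the $\epsilon_\tau$ are independent $\mathcal N(0,1)$ variables, independent of the signal.

Juditsky and Nemirovski [10] call a signal *well-filtered* if some time-invariant filter of order $T$ and $\ell_2$-norm $O(T^{-d/2})$ reproduces it with small bias. They show that such a filter can be mimicked from the data. Their most elaborate example is a sampled harmonic function, $s_\tau=f(\tau)$. They handle it by approximating $f$ with a solution of the discrete Laplace equation. This restricts the dimension to $d\le4$ and gives a bias parameter proportional to the amplitude $R$ of $f$ [10, Proposition 13].

Their other examples, exponential polynomials and solutions of regular difference equations, need no bound on the amplitude. Nor would a harmonic function need one if it were observed continuously, by the mean value property. On the grid, however, there is aliasing: the samples of $e^{2\pi(x_1+ix_2)}$ are those of the non-harmonic function $e^{2\pi x_1}$. This leads to the following question.

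**(?)** *Up to what amplitude does harmonicity help to denoise the samples, and by how much?*

The answer involves the constants

$$\beta=\frac d{d-1},\qquad \gamma=\frac{2\pi}{\beta}\,\omega_{d-1}^{-1/(d-1)}, \tag{2}$$

where $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. Thus $\gamma=\pi/2$ for $d=2$ and $\gamma=4\sqrt\pi/3$ for $d=3$.

Informally, in a large convex domain the observations within distance $r=(\gamma^{-1}\ln(R/\sigma))^{1/\beta}$ of the boundary say nothing about the other samples. The remaining observations are as informative as if there were no aliasing. Once the boundary layer covers the point of interest, denoising becomes impossible.

The lower bounds come from explicit harmonic functions whose samples are almost a unit impulse. The matching upper bounds come from an exact elliptic difference equation of infinite order, satisfied by the samples of all harmonic polynomials.

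Later work on well-filtered signals treats nonparametric regression [11], the price of adaptation [7, 8, 14] and finite-dimensional shift-invariant subspaces [13]. To our knowledge, it does not address (?).

In the plane, our tools have classical ancestors. Iyer [9] and Pfluger [16], sharpening the solution of a problem of Pólya, proved that an entire holomorphic function of order 2 and type less than $\pi/2$ is constant if it is bounded on $\mathbb Z^2$. For $d=2$ our difference equation is the known relation with weights $(-1)^{m+n+mn}e^{-\pi(m^2+n^2)/2}$; see Perelomov [15] and Fornberg [5].

For general $d$, the symbol of the equation is the regularized determinant of a twisted Laplacian on the torus. Its product expansion is a form of the Kronecker–Epstein limit formula [4], and the description of Floquet solutions by such determinants is standard [12]. We prove the facts about this symbol that we need. The earlier results known to us on harmonic functions in $\mathbb R^d$ bounded at lattice points, such as [1], concern lattices in hyperplanes and growth of exponential type.

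Section 2 fixes the setting, and Section 3 states the statistical results. Section 4 presents the two constructions behind them, together with the Liouville theorem. The proofs are in the appendix.

## 2 Problem statement

Throughout, $d\ge2$. We use the following notation.

- $\|x\|$ is the Euclidean norm of $x\in\mathbb R^d$, and $|x|=\max_j|x_j|$.
- $|q|_p$ is the $\ell_p$-norm of a field $q$ on $\mathbb Z^d$. The field $\delta$ is the unit impulse at $0$, and $(q*s)_t=\sum_\tau q_\tau s_{t-\tau}$.
- A *filter of order at most $T$* is a field vanishing for $|\tau|>T$.
- For open $G\subset\mathbb R^d$, $\mathbf H(G,R)$ is the set of complex-valued harmonic functions on $G$ with $|f|\le R$.

### 2.1 Well-filtered signals

**Definition 1** ([10]). We write $s\in\mathbf S^t_L(\theta,\rho,T)$ if there is a filter $q$ of order at most $T$ with

$$|q|_2\le\frac{\rho}{(2T+1)^{d/2}},\qquad \max_{|\tau-t|\le L}\big(E|s_\tau-(q*s)_\tau|^2\big)^{1/2}\le\frac{\theta}{(2T+1)^{d/2}}.$$

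We set $\mathbf F^t_L(\theta,\rho)=\bigcap_{0\le T\le L}\mathbf S^t_L(\theta,\rho,T)$.

Theorem 4 of [10] states that for $\rho\ge1$ and $s\in\mathbf S^t_{3T}(\theta,\rho,T)$, the estimate called Algorithm A, which is given only $\rho$ and $T$, satisfies

$$\big(E|\widehat s_t-s_t|^2\big)^{1/2}\le c(d)\rho^3\,\frac{\theta+\sigma\rho\sqrt{1+\ln(2T+1)}}{(2T+1)^{d/2}}. \tag{3}$$

Proposition 13 of [10] concerns $d\le4$ and functions harmonic and bounded by $R$ in the box $|x|\le2M$. It states that their samples belong to $\mathbf F^t_L(c^{-1}R,c^{-1})$ when $|t|,L\le cM$.

### 2.2 Minimax risk

Let $D\ni0$ be a bounded open convex set, and let

$$a_0=\operatorname{dist}(0,\mathbb R^d\setminus D),\qquad D_a=\{x:\operatorname{dist}(x,\mathbb R^d\setminus D)>a\}.$$

For a positive integer $N$, we observe (1) with $s_\tau=f(\tau)$ at the points $\tau\in ND\cap\mathbb Z^d$. The minimax risk is

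$$\operatorname{Risk}(N,R)=\inf_{\widehat s}\sup_{f\in\mathbf H(ND,R)}E|\widehat s(y)-f(0)|^2,$$

the infimum being over all estimates. For a bounded open set $G\ni0$, put

$$K(G)=\sup\Big\{|h(0)|^2:\ h\text{ is a harmonic polynomial},\ \int_G|h|^2\le1\Big\}.$$

By the mean value property, $K(G)$ is finite, and it equals $1/\operatorname{Vol}(G)$ when $G$ is a ball centered at $0$.

## 3 Main results

### 3.1 Exact risk

**Theorem 2.** *Fix $D$ and $\sigma>0$. Let $R_N\ge\sigma$ satisfy $N^{-\beta}\ln(R_N/\sigma)\to\gamma a^\beta$ for some $a\in[0,\infty)$. Then, as $N\to\infty$,*

$$\operatorname{Risk}(N,R_N)=(1+o(1))\begin{cases}2\sigma^2K(D_a)\,N^{-d},&a<a_0,\\[1mm] 2\sigma^2,&a>a_0.\end{cases}$$

*In both cases the asymptotics is attained by linear estimates.*

*Comments.* The value $2\sigma^2$ is the risk of the raw observation $y_0$. For the unit ball, the first line reads

$$\operatorname{Risk}(N,R_N)\sim\frac{2\sigma^2}{\omega_d(N-r)^d},\qquad r=\Big(\frac1\gamma\ln\frac{R_N}\sigma\Big)^{(d-1)/d}.$$

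This is the variance of an average of the observations lying deeper than $r$. For the ball of radius $N$ and for the box $|x|<N$, the critical amplitude is the same, namely $\ln(R/\sigma)\sim\gamma N^{d/(d-1)}$. We do not treat the critical case $a=a_0$.

### 3.2 Optimal bias and adaptive filtering

**Theorem 3.** *(i) For every $a\in(0,1)$ there is $C=C(d,a)$ with the following property. Let $T,L\ge0$ be integers and $t\in\mathbb Z^d$. Let $f$ be a deterministic or random function, continuous in the box $|x-t|\le L+T$ and harmonic inside it, with $E\max|f|^2\le R^2$ over this box. Then*

$$(f(\tau))\in\mathbf S^t_L\big(CRe^{-\gamma(aT)^\beta},\,C,\,T\big).$$

*The corresponding filter depends only on $d$, $a$ and $T$.*

*(ii) Let $a>1$, and let $N\ge N_0(d,a)$ be an integer. For all $t\in\mathbb Z^d$, integers $L\ge0$ and $R>0$, there is an entire harmonic function $f$, bounded by $R$ in the box $|x-t|\le L+N$, such that*

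$$(f(\tau))\notin\mathbf S^t_L\big(Re^{-\gamma(aN)^\beta},\,\tfrac12(2T+1)^{d/2},\,T\big),\qquad 1\le T\le N.$$

*Comments.* Part (i) gives the inclusion in $\mathbf F^t_L(CR,C)$ of [10, Proposition 13] in every dimension $d\ge2$, whenever $|t|+2L\le2M$. Its main content is the super-exponentially small factor in $\theta$.

Part (ii) with $N=T$ shows that neither $\beta$ nor $\gamma$ can be increased in (i). This remains so if the filter may depend on the signal and is only required to halve the noise level.

Part (i) also extends the guarantees for Algorithm A to very large amplitudes.

**Corollary 4.** *Let $a\in(0,1)$ and $J,T\ge1$, and let $s_\tau=\sum_{j=1}^Je^{i\xi^j\cdot\tau}f_j(\tau)$ with unknown $\xi^j\in\mathbb R^d$. Suppose that the $f_j$ are continuous and bounded by $R$ in the box $|x-t|\le4JT$, and harmonic inside it. There are $\rho$ and $C$, depending only on $d,a,J$, such that Algorithm A with setup $(\rho,JT)$ satisfies*

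$$\big(E|\widehat s_t-s_t|^2\big)^{1/2}\le C\,\frac{Re^{-\gamma(aT)^\beta}+\sigma\sqrt{1+\ln(2T+1)}}{(2T+1)^{d/2}}.$$

## 4 Families of harmonic signals

### 4.1 An exact difference equation

Let $c_d=\Gamma(d/2)\pi^{-d/2}$, and define

$$P(\xi)=\exp\Big\{-c_d\sum_{\tau\in\mathbb Z^d\setminus\{0\}}\frac{e^{i\xi\cdot\tau}}{\|\tau\|^d}\Big\}. \tag{4}$$

The series converges in $L_2([-\pi,\pi]^d)$, so $P$ is defined almost everywhere.

**Proposition 5.** *The function $P$ agrees almost everywhere with an entire function $P(\zeta)=\sum_\tau p_\tau e^{i\zeta\cdot\tau}$. For every $\gamma'\in(0,\gamma)$ there is $C=C(d,\gamma')$ such that the following holds.*

*(i) $|p_\tau|\le Ce^{-\gamma'\|\tau\|^\beta}$.*

*(ii) $P(\zeta)=(\zeta_1^2+\dots+\zeta_d^2)\,U(\zeta)$, where $U$ is entire and is positive on $[-\pi,\pi]^d$.*

*(iii) $\sum_\tau p_\tau h(\tau)=0$ for every harmonic polynomial $h$.*

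*(iv) If $r\ge1$ and $f$ is harmonic with $|f|\le R$ in the ball $\|x\|<r+1$, then*

$$\Big|\sum_{\|\tau\|\le r}p_\tau f(\tau)\Big|\le CRe^{-\gamma'r^\beta}.$$

Property (ii) lets us transfer mean value formulas from $\mathbb R^d$ to the grid, asymptotically without loss in variance.

**Proposition 6.** *Let $0<a<a'<a_0$. For all large $N$ there is a field $q$ supported in $ND\cap\mathbb Z^d$ such that $|q|_2^2\le(K(D_{a'})+o(1))N^{-d}$ and*

$$\Big|f(0)-\sum_\tau q_\tau f(\tau)\Big|\le Re^{-\gamma(aN)^\beta}\qquad\text{for all }R>0,\ f\in\mathbf H(ND,R).$$

### 4.2 Basic example: a harmonic impulse

A vector $v\in\mathbb Z^d$ is *primitive* if its coordinates have greatest common divisor 1.

**Proposition 7.** *Let $v$ be primitive and $B\ge1$. There is $C=C(d,v,B)$ such that for all integers $n\ge2$ and $0\le m\le n$, some entire harmonic function $F$ satisfies*

$$|F(\tau)-\delta_\tau|\le n^{-B}\qquad(\tau\in\mathbb Z^d,\ |\tau|<n,\ v\cdot\tau\le m), \tag{5}$$

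$$|F(x)|\le\exp\big\{\gamma(m/\|v\|)^\beta+Cn\ln n\big\}\qquad(x\in\mathbb R^d,\ v\cdot x\le m). \tag{6}$$

Here $m/\|v\|$ is the distance from the impulse to the boundary of the half-space.

### 4.3 A Liouville theorem

**Theorem 8.** *Let $f$ be harmonic in $\mathbb R^d$ and bounded on $\mathbb Z^d$. If*

$$\limsup_{\|x\|\to\infty}\|x\|^{-\beta}\ln|f(x)|<\gamma,$$

*then $f$ is constant on $\mathbb Z^d$. The statement is false with $\le\gamma$ in place of $<\gamma$.*

The function need not be constant off the grid, as $e^{\pi x_1}\sin\pi x_2$ shows.

## 5 Appendix

Positive constants $c,C$ may change from line to line. They may depend on $d$ and on the fixed parameters of the statement being proved, such as $v,B,D,a,\gamma'$. They never depend on $\xi,m,n,N,T$ or $R$.

### 5.1 Preliminaries

Fix a primitive $v$, and let $V=\|v\|$. For $\xi\in\mathbb R^d$ and $k\in\mathbb Z^d/\mathbb Zv$, write

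$$\xi+2\pi k=\eta_k+\alpha_kv,\quad\eta_k\perp v,\qquad\lambda_k=\|\eta_k\|/V,\qquad w_k=e^{i\alpha_k-\lambda_k}.$$

The number $\alpha_k$ is defined modulo $2\pi$, so $w_k$ is well defined. The function $X_k(x)=\exp\{i\eta_k\cdot x+\lambda_k\,v\cdot x\}$ is harmonic, and

$$X_k(\tau)=e^{i\xi\cdot\tau}w_k^{-v\cdot\tau},\qquad\tau\in\mathbb Z^d. \tag{7}$$

When the $\lambda_k$ are listed in nondecreasing order, we use the labels $\lambda_j,w_j,X_j$, $j=0,1,\dots$

**Lemma 9.** *Let $\mu_j=\beta\gamma V^{-\beta}j^{\beta-1}$. There is $c_0=c_0(d,v)$ such that for all $\xi$, $j$ and $m\ge1$,*

$$|\lambda_j-\mu_j|\le c_0,\qquad\sum_{j<m}\mu_j=\gamma(m/V)^\beta+O(m). \tag{8}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $v^\perp$. Since $v$ is primitive, $\Pi\mathbb Z^d$ is a lattice of covolume $1/V$ in $v^\perp$. The $\eta_k$ run once through a translate of $2\pi\Pi\mathbb Z^d$. Comparing volumes gives

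$$A(t-c_0)_+^{d-1}\le\#\{k:\lambda_k\le t\}\le A(t+c_0)^{d-1},\qquad A=\omega_{d-1}V^d(2\pi)^{1-d}.$$

By (2), $(j/A)^{1/(d-1)}=\mu_j$, which proves the first relation. The second follows by comparison with an integral, since $1<\beta\le2$. ∎

In particular, $\sum_k|w_k|\le C$ uniformly in $\xi$.

**Lemma 10.** *There is $\vartheta\in\mathbb R^d$ such that for all integers $n\ge1$ and all $\xi=2\pi(\vartheta+l/n)$ with $l\in\mathbb Z^d$,*

$$|\lambda_k-\lambda_{k'}|\ge c\,[n(\lambda_k+\lambda_{k'})]^{-d-2},\qquad k\ne k'. \tag{9}$$

*Proof.* For $z\in\mathbb Z^d\setminus\{0\}$, the set of $\vartheta\in[0,1]^d$ with $\operatorname{dist}(z\cdot\vartheta,\mathbb Z)<c\|z\|^{-d-1}$ has measure at most $2c\|z\|^{-d-1}$. For small $c$ these measures sum to less than 1. Take $\vartheta$ outside all these sets.

The matrix $V^2\Pi$ has integer entries. Hence $z=2nV^2\Pi(k-k')$ is a nonzero integer vector, and $\|z\|\le Cn(\lambda_k+\lambda_{k'})$. Moreover,

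$$\frac{nV^4}{4\pi^2}(\lambda_k^2-\lambda_{k'}^2)=nV^2\Pi(k-k')\cdot\Big(2\vartheta+\frac{2l}n+k+k'\Big)\in z\cdot\vartheta+\mathbb Z.$$

The left side is therefore at least $c\|z\|^{-d-1}$ in modulus, and (9) follows. ∎

### 5.2 Proof of Proposition 5

**1⁰. A product formula.** Fix a primitive $v$. We claim that for every integer $m\ge1$,

$$\sum_kw_k^m=c_d\,m\sum_{\tau:\,v\cdot\tau=m}\|\tau\|^{-d}e^{i\xi\cdot\tau}. \tag{10}$$

The left side is a continuous $2\pi\mathbb Z^d$-periodic function of $\xi$. Unfolding the sum over $k$, we find that its Fourier coefficient at $\tau$ is

$$\frac V{(2\pi)^d}\int_0^{2\pi}e^{i\alpha(m-v\cdot\tau)}\,d\alpha\int_{v^\perp}e^{-m\|\eta\|/V-i\eta\cdot\tau}\,d\eta.$$

This vanishes unless $v\cdot\tau=m$. In that case, the formula for the Poisson kernel of a half-space gives

$$Vc_d\,\frac{m/V}{\big((m/V)^2+\|\Pi\tau\|^2\big)^{d/2}}=c_d\,m\,\|\tau\|^{-d},$$

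which proves (10).

Multiply (10) by $\varrho^m/m$, where $0<\varrho<1$, and sum over $m$:

$$-\sum_k\ln(1-\varrho w_k)=c_d\sum_{v\cdot\tau>0}\varrho^{v\cdot\tau}\|\tau\|^{-d}e^{i\xi\cdot\tau}.$$

As $\varrho\uparrow1$, the left side converges almost everywhere and the right side converges in $L_2$. Adding the complex conjugate, we obtain, almost everywhere,

$$P(\xi)=e^{-\ell_v(\xi)}\prod_k|1-w_k|^2,\qquad\ell_v(\xi)=c_d\sum_{\tau\perp v,\ \tau\ne0}\|\tau\|^{-d}e^{i\xi\cdot\tau}. \tag{11}$$

The last series runs over a lattice of rank $d-1$, so it converges absolutely. Thus the right side of (11) is continuous. From now on, $P$ denotes this continuous version, which does not depend on $v$, and $p_\tau$ denotes its Fourier coefficients.

Replacing $\xi$ by $\xi+\alpha v$ leaves $\ell_v$ unchanged and multiplies each $w_k$ by $e^{i\alpha}$. Therefore

$$P(\xi+\alpha v)=e^{-\ell_v(\xi)}\prod_k(1-e^{i\alpha}w_k)(1-e^{-i\alpha}\overline{w_k}). \tag{12}$$

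The right side is entire in $\alpha$, with locally uniform bounds independent of $\xi$.

**2⁰. Proof of (i).** Let $m=v\cdot\tau\ge1$. For real $\alpha$,

$$p_\tau=(2\pi)^{-d}e^{-i\alpha m}\int_{[-\pi,\pi]^d}P(\xi+\alpha v)e^{-i\xi\cdot\tau}\,d\xi.$$

After substituting (12), this identity extends to complex $\alpha$. Take $\alpha=-i\mu_m$ and use (8):

$$|p_\tau|\le Ce^{-m\mu_m}\prod_{j\ge0}\big(1+e^{c_0+\mu_m-\mu_j}\big)\le C\prod_{j<m}\big(2e^{c_0-\mu_j}\big)\cdot\exp\Big\{e^{c_0}\sum_{j\ge m}e^{\mu_m-\mu_j}\Big\}.$$

For $j\ge2^{d-1}m$ we have $\mu_j\ge2\mu_m$. The last sum is therefore at most $2^{d-1}m+\sum_je^{-\mu_j/2}\le Cm$. Hence

$$|p_\tau|\le\exp\big\{-\gamma(v\cdot\tau/V)^\beta+C\,v\cdot\tau\big\}.$$

Given $\varepsilon\in(0,1)$, there is a finite set of primitive vectors such that every $\tau\ne0$ satisfies $v\cdot\tau/V\ge(1-\varepsilon)\|\tau\|$ for one of them. This proves (i). Since $\beta>1$, it also shows that $P$ extends to an entire function.

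**3⁰. Proof of (ii).** Take $v=e_1$, and write $\zeta=(\zeta_1,\zeta')$. By (4), $P$ is even in $\zeta_1$, so $P(\zeta)=Q(\zeta_1^2,\zeta')$ with $Q$ entire.

For real $\xi=(0,\xi')$, the factor with $k=0$ in (12) vanishes at $\alpha=-i\|\xi'\|$. Hence $Q(-\zeta'\cdot\zeta',\zeta')=0$ for all real $\zeta'$, and therefore for all complex $\zeta'$; here the dot product is bilinear. It follows that $P=(\zeta\cdot\zeta)U$, where

$$U(\zeta)=\int_0^1\partial_1Q(-\zeta'\cdot\zeta'+t\,\zeta\cdot\zeta,\ \zeta')\,dt$$

is entire.

Now let $\xi\in[-\pi,\pi]^d$. For $k\ne0$ we have $\lambda_k\ge\pi$, so the product of the corresponding factors in (11) is bounded below. The remaining factor is

$$\big(1-e^{-\|\xi'\|}\big)^2+4e^{-\|\xi'\|}\sin^2(\xi_1/2)\ge c\|\xi\|^2.$$

Thus $U\ge c$ on the cube.

**4⁰. Proof of (iii).** A power series in $\nabla$ acts on a polynomial as a finite sum. By Taylor's formula,

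$$\sum_\tau p_\tau h(\tau)=\big(P(-i\nabla)h\big)(0)=-\big(U(-i\nabla)\nabla^2h\big)(0)=0.$$

**5⁰. Proof of (iv).** Expand $f=\sum_{k\ge0}f_k$ in homogeneous harmonic polynomials. On the unit sphere, the zonal harmonic of degree $k$ is bounded by the dimension of the space of spherical harmonics of that degree [2, Chapter 5]. Consequently,

$$|f_k(x)|\le(k+1)^dR\,\big(\|x\|/(r+1)\big)^k.$$

Choose $\gamma''\in(\gamma',\gamma)$. By (i), $\sum_\tau|p_\tau|e^{\gamma''\|\tau\|^\beta}<\infty$.

The function $t\mapsto t^ke^{-\gamma''t^\beta}$ is unimodal. On at least one of the intervals $[0,r]$ and $[r,\infty)$, it is therefore bounded by its value at $r$. By (iii), the sums of $p_\tau f_k(\tau)$ over $\|\tau\|\le r$ and over $\|\tau\|>r$ have equal moduli, so we may estimate whichever we prefer. This gives

$$\Big|\sum_{\|\tau\|\le r}p_\tau f_k(\tau)\Big|\le CR\,(k+1)^d\Big(\frac r{r+1}\Big)^ke^{-\gamma''r^\beta}.$$

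Summing over $k$ yields the bound $CR(r+1)^{d+1}e^{-\gamma''r^\beta}$, and (iv) follows. ∎

### 5.3 Proof of Proposition 6

**1⁰. The continuous kernel.** Let $G=D_{a'}$. By the Riesz representation theorem, there is $\phi\in L_2(G)$ with $\int|\phi|^2=K(G)$ and $\int\phi h=h(0)$ for all harmonic polynomials $h$. Extend $\phi$ by zero. Let $\Phi$ be the fundamental solution of $-\nabla^2$, and put $u=\Phi-\Phi*\phi$.

For large $\|x\|$, the function $\Phi(x-\cdot)$ is a uniform limit of harmonic polynomials on $G$, so $u(x)=0$. The complement of $\overline G$ is connected and $u$ is harmonic there. Hence $u$ vanishes outside $\overline G$, and $u\in L_1$. With the convention $\widehat u(\xi)=\int u(x)e^{i\xi\cdot x}dx$,

$$\|\xi\|^2\,\widehat u(\xi)=1-\widehat\phi(\xi). \tag{13}$$

**2⁰. Transfer to the grid.** Fix a smooth function $\chi$, $0\le\chi\le1$, compactly supported in $(-\pi,\pi)^d$ and equal to 1 near the origin. Let $q^\circ$ and $g^\circ$ be the fields of Fourier coefficients, on $[-\pi,\pi]^d$, of

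$$\chi(\xi)\widehat\phi(N\xi)\qquad\text{and}\qquad\frac{1-\chi(\xi)}{P(\xi)}+\frac{\chi(\xi)}{U(\xi)}\,N^2\widehat u(N\xi),$$

respectively. By (13), Proposition 5(ii) and Parseval's identity,

$$g^\circ*p=\delta-q^\circ,\qquad|q^\circ|_2^2\le K(G)N^{-d}.$$

Furthermore,

$$g^\circ_\tau=\kappa_\tau+N^2\int_Gu(x)\,\psi(\tau-Nx)\,dx. \tag{14}$$

Here $\kappa$ is the rapidly decreasing field of Fourier coefficients of the smooth periodic function $(1-\chi)/P$, and $\psi$ is the Schwartz function with $\widehat\psi=\chi/U$. Neither depends on $N$. In particular, $|g^\circ|_1\le CN^2$.

**3⁰. Truncation.** Let $b=(a+a')/2$ and $r=bN-1$. Let $g$ be the restriction of $g^\circ$ to $ND_b$, and let $p^r$ be the restriction of $p$ to $\|\tau\|\le r$. Set

$$q=\delta-g*p^r.$$

This field is supported in $ND$.

A point outside $ND_b$ is at distance at least $(a'-b)N$ from $NG$, and $NG$ contains the origin. By (14), $|g-g^\circ|_1$ decreases faster than any power of $N$. So does $|p-p^r|_1$, and hence so does $|q-q^\circ|_1$. This proves the bound on $|q|_2$.

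Finally, for $f\in\mathbf H(ND,R)$,

$$f(0)-\sum_\tau q_\tau f(\tau)=\sum_{\nu\in ND_b}g_\nu\sum_{\|\tau\|\le r}p_\tau f(\nu+\tau).$$

The ball of radius $r+1$ about each such $\nu$ lies in $ND$. By Proposition 5(iv), the right side is at most $CN^2Re^{-\gamma'r^\beta}$ in modulus. It remains to choose $\gamma'<\gamma$ with $\gamma'b^\beta>\gamma a^\beta$. ∎

### 5.4 Proof of Proposition 7

**1⁰. Interpolation across the layers $v\cdot\tau=\mathrm{const}$.** Let $\xi=2\pi(\vartheta+l/n)$ be as in Lemma 10. Let $j_0$ be the least index with $\mu_{j_0}\ge(B+2)\ln n+c_0$, and let $I=\{j_0,\dots,j_0+m\}$.

Since $\beta-1\le1$, the sequence $\mu_j$ is subadditive. Hence $\mu_{j_0+j}\le\mu_j+C\ln n$, and (8) gives

$$\sum_{j\in I}|w_j|\le n^{-B},\qquad\max_{j\in I}\lambda_j\le Cn,\qquad\sum_{j\in I}\lambda_j\le\gamma(m/V)^\beta+Cn\ln n. \tag{15}$$

By (9), the $w_j$ are distinct. Define the harmonic function

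$$F_\xi(x)=\sum_{j\in I}\frac{w_j^m\,X_j(x)}{\prod_{k\in I\setminus\{j\}}(w_j-w_k)}. \tag{16}$$

By (7), $e^{-i\xi\cdot\tau}F_\xi(\tau)$ is the divided difference of $w\mapsto w^{m-v\cdot\tau}$ at the $m+1$ nodes $w_j$. Therefore

$$F_\xi(\tau)=e^{i\xi\cdot\tau}\begin{cases}0,&1\le v\cdot\tau\le m,\\ 1,&v\cdot\tau=0,\\ H_{-v\cdot\tau},&v\cdot\tau<0,\end{cases} \tag{17}$$

where $H_k$ is the sum of all monomials of degree $k$ in the $w_j$, $j\in I$. For $k\ge1$ we have $|H_k|\le(\sum_I|w_j|)^k\le n^{-B}$.

**2⁰. Size.** If $v\cdot x\le m$, then $|w_j^mX_j(x)|\le1$. By (9) and (15), for distinct $j,k\in I$,

$$|w_j-w_k|\ge e^{-\lambda_k}\big(1-e^{-|\lambda_j-\lambda_k|}\big)\ge e^{-\lambda_k}n^{-C}.$$

Thus $|F_\xi(x)|\le(m+1)n^{Cm}\exp\{\sum_I\lambda_k\}$. By (15), $F_\xi$ satisfies (6).

**3⁰. Localization within the layer $v\cdot\tau=0$.** Let $F$ be the average of $F_\xi$ over $l\in\{0,\dots,n-1\}^d$. Then $F$ also satisfies (6). For $|\tau|<n$, the average of $e^{i\xi\cdot\tau}$ equals $\delta_\tau$. Hence (17) implies (5). ∎

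### 5.5 Proof of Theorem 2

**1⁰. Continuity of $K(D_a)$.** Let $0\le b<b'<a_0$ and $\mu=(a_0-b')/(a_0-b)$. The distance to the complement of $D$ is concave on $D$, so $\mu D_b\subset D_{b'}\subset D_b$. By monotonicity and scaling,

$$K(D_b)\le K(D_{b'})\le\mu^{-d}K(D_b).$$

Thus $b\mapsto K(D_b)$ is continuous on $[0,a_0)$.

**2⁰. Upper bounds.** The estimate $y_0$ has risk $2\sigma^2$. If $a<a_0$, choose $a<a_1<a_2<a_0$, and apply Proposition 6 to the pair $a_1,a_2$. The risk of $\sum_\tau q_\tau y_\tau$ is at most

$$2\sigma^2|q|_2^2+R_N^2e^{-2\gamma(a_1N)^\beta}\le2\sigma^2\big(K(D_{a_2})+o(1)\big)N^{-d}.$$

Letting $a_2\downarrow a$ slowly enough with $N$ gives the required upper bound.

**3⁰. Reduction to one signal.** As is usual for linear functionals [3], we bound the risk from below on a one-dimensional subfamily. Let $f$ be bounded and harmonic in $ND$, with $f(0)\ne0$, and let $S(f)=\sum_{\tau\in ND\cap\mathbb Z^d}|f(\tau)|^2$. Put $b=R/(\sqrt2\sup_{ND}|f|)$. Then $zf\in\mathbf H(ND,R)$ whenever $|\Re z|,|\Im z|\le b$.

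Give $\Re z$ and $\Im z$ independent priors with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. The Fisher information of this prior is $\pi^2/b^2$, and that of the observations about either coordinate is $S(f)/\sigma^2$. The van Trees inequality [6] bounds the Bayes risk for each coordinate from below by the reciprocal of the sum of these two quantities. Hence

$$\operatorname{Risk}(N,R)\ge\frac{2\sigma^2|f(0)|^2}{S(f)+2\pi^2\sigma^2R^{-2}\sup_{ND}|f|^2}. \tag{18}$$

If $a=0$, take $f=h(\cdot/N)$, where $h$ is a harmonic polynomial with $h(0)\ne0$. Then $S(f)\sim N^d\int_D|h|^2$, and the second term of the denominator is bounded because $R_N\ge\sigma$. Taking the supremum over $h$ settles this case.

**4⁰. Impulses in the boundary layer.** Let $0<a_1<a_2$. We claim that for all large $N$, every lattice point $\nu\in ND\setminus ND_{a_1}$ admits an entire harmonic function $F^\nu$ with

$$|F^\nu(\tau)-\delta_{\tau-\nu}|\le N^{-2d}\ \text{ on }ND\cap\mathbb Z^d,\qquad|F^\nu|\le e^{\gamma(a_2N)^\beta}\ \text{ on }ND. \tag{19}$$

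A supporting hyperplane at a boundary point nearest to $\nu$ gives a unit vector $e$ with $e\cdot(x-\nu)\le a_1N$ on $ND$. Fix $a_3\in(a_1,a_2)$. Approximating $e$, we find a primitive $v$, from a finite set independent of $N$ and $\nu$, such that

$$v\cdot(x-\nu)\le m:=\lceil\|v\|a_3N\rceil\qquad\text{on }ND.$$

Apply Proposition 7 with $B=2d$ and with an integer $n=O(N)$ exceeding $m$, $N$ and $N\operatorname{diam}D$. Since $n\ln n=o(N^\beta)$, the function $F^\nu=F(\cdot-\nu)$ satisfies (19).

**5⁰. The case $a>a_0$.** Take $a_1=a_0<a_2<a$, and let $f=F^0$. Then $f(0)\to1$, $S(f)\to1$ and $\sup_{ND}|f|=o(R_N)$. By (18), the risk is at least $(2-o(1))\sigma^2$.

**6⁰. The case $0<a<a_0$.** Take $0<a_1<a_2<a$. For a harmonic polynomial $h$ with $h(0)\ne0$, put

$$f=h(\cdot/N)-\sum_{\nu\in(ND\setminus ND_{a_1})\cap\mathbb Z^d}h(\nu/N)\,F^\nu.$$

The sum has $O(N^d)$ terms with bounded coefficients. By (19), $\sup_{ND}|f|=o(R_N)$, and uniformly on $ND\cap\mathbb Z^d$,

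$$f(\tau)=h(\tau/N)\,\mathbf 1\{\tau\in ND_{a_1}\}+O(N^{-d}).$$

Thus $f(0)\to h(0)$ and $S(f)\sim N^d\int_{D_{a_1}}|h|^2$. Using (18) and taking the supremum over $h$, we get

$$\liminf_{N\to\infty}N^d\operatorname{Risk}(N,R_N)\ge2\sigma^2K(D_{a_1}).$$

It remains to let $a_1\uparrow a$ and use 1⁰. ∎

### 5.6 Proofs of Theorem 3 and Corollary 4

**Theorem 3(i).** Choose $a<a_1<a_2<1$. Apply Proposition 6 to the pair $a_1,a_2$, with $D=(-1,1)^d$ and $N=T$. For large $T$, it gives a filter $q^{(T)}$ of order at most $T$ with $|q^{(T)}|_2\le C(2T+1)^{-d/2}$. For $|\tau-t|\le L$, apply its bias bound to each realization of $f(\tau-\cdot)$. With $s_\tau=f(\tau)$, this gives

$$\big(E|s_\tau-(q^{(T)}*s)_\tau|^2\big)^{1/2}\le Re^{-\gamma(a_1T)^\beta}\le CRe^{-\gamma(aT)^\beta}(2T+1)^{-d/2}.$$

For the finitely many remaining $T$, take $q^{(T)}=\delta$ and enlarge $C$.

**Theorem 3(ii).** Take $F$ from Proposition 7 with $v=e_1$, $m=N$, $n=N+1$ and $B=d$. Let $W$ be the right side of (6), let $\nu=t+Le_1$, and put $f=RW^{-1}F(\cdot-\nu)$. The box $|x-t|\le L+N$ lies in the half-space $x_1-\nu_1\le N$, so $|f|\le R$ there.

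Let $q$ have order at most $N$, with $|q|_2\le1/2$. Then $|q_0|\le1/2$ and $|q|_1\le(2N+1)^{d/2}$. By (5), for large $N$,

$$|s_\nu-(q*s)_\nu|\ge\frac RW\Big(\frac12-\frac{1+|q|_1}{(N+1)^d}\Big)\ge\frac R{4W}>Re^{-\gamma(aN)^\beta}.$$

Since $|\nu-t|=L$, the assertion follows. ∎

**Corollary 4.** We follow the proofs of Propositions 6 and 7 of [10]. Put $q^j_\tau=e^{i\xi^j\cdot\tau}q^{(T)}_\tau$, and define $q$ by

$$\delta-q=(\delta-q^1)*\dots*(\delta-q^J).$$

This filter has order at most $JT$. Since $|q^j|_1\le C$, Young's inequality gives $|q|_2\le C(2T+1)^{-d/2}$.

By Theorem 3(i), $\delta-q^j$ maps the $j$-th summand of $s$ to a field bounded by $CRe^{-\gamma(aT)^\beta}(2T+1)^{-d/2}$ on $|\tau-t|\le(4J-1)T$. The product of the other factors has order at most $(J-1)T$ and bounded $\ell_1$-norm. Hence $s\in\mathbf S^t_{3JT}(CRe^{-\gamma(aT)^\beta},C,JT)$, and (3) applies. ∎

### 5.7 Proof of Theorem 8

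**1⁰. The positive statement.** Suppose that $|f(x)|\le Ce^{\gamma_0\|x\|^\beta}$ with $0<\gamma_0<\gamma$, and let $s_\tau=f(\tau)$. Apply Proposition 5(iv) to $f(t-\cdot)$ with $\gamma'\in(\gamma_0,\gamma)$, and let $r\to\infty$. We obtain $p*s=0$.

The Fourier transform of the bounded field $s$ is thus a distribution on the torus annihilated by $P$. By Proposition 5(ii), it is supported at the origin. Hence $s$ is a polynomial, and being bounded, it is constant.

**2⁰. The counterexample.** Take $v=e_1$ and $\xi=2\pi\vartheta$, so that (9) holds with $n=1$. Fix $j_0\ge1$ with $\sum_{j\ge j_0}|w_j|\le1$. Let $F^{(m)}$, $m\ge1$, be the function (16) with $I=\{j_0,\dots,j_0+m\}$. By (17),

$$F^{(m)}(0)=1,\qquad F^{(m)}(e_1)=0,\qquad|F^{(m)}(\tau)|\le1\quad(\tau\in\mathbb Z^d,\ \tau_1\le m). \tag{20}$$

The coefficient of $X_j$ in $F^{(m)}$ is $A_j=\prod_{k\in I\setminus\{j\}}(1-w_k/w_j)^{-1}$, and

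$$|1-w_k/w_j|\ge e^{(\lambda_j-\lambda_k)_+}\big(1-e^{-|\lambda_j-\lambda_k|}\big).$$

By (8), there is $C_1$ such that $\lambda_k-\lambda_j\ge\mu_k/2$ for $k>C_1j$. The product of the factors $1-e^{-|\lambda_j-\lambda_k|}$ over these $k$ is bounded below. For $k\le C_1j$, each such factor is at least $(j+1)^{-C}$, by (9). Also, by (8),

$$\sum_{j_0\le k<j}(\lambda_j-\lambda_k)=(\beta-1)\gamma j^\beta+O(j).$$

Therefore, uniformly in $m$,

$$|F^{(m)}(x)|\le e^{c_0\|x\|}\sum_{j\ge1}\exp\big\{\beta\gamma j^{\beta-1}\|x\|-(\beta-1)\gamma j^\beta+Cj\ln(j+1)\big\}.$$

For $0<\varrho<1$, Young's inequality gives

$$\beta j^{\beta-1}\|x\|\le(\beta-1)\varrho^\beta j^\beta+\varrho^{-\beta(\beta-1)}\|x\|^\beta.$$

Taking $\varrho$ close to 1, we get $|F^{(m)}(x)|\le C_\varepsilon e^{(\gamma+\varepsilon)\|x\|^\beta}$ for every $\varepsilon>0$ and all $m$.

A subsequence of $F^{(m)}$ thus converges locally uniformly to an entire harmonic function with the same bounds. By (20), the limit is bounded and nonconstant on $\mathbb Z^d$. ∎

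## References

[1] D. H. Armitage, S. J. Gardiner, W. Haussmann, L. Rogge, Incomplete lattice sets that control the behaviour of entire harmonic functions, *Math. Proc. Cambridge Philos. Soc.* 129 (2000).

[2] S. Axler, P. Bourdon, W. Ramey, *Harmonic Function Theory*, 2nd ed., Springer, 2001.

[3] D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).

[4] P. Epstein, Zur Theorie allgemeiner Zetafunctionen, *Math. Ann.* 56 (1903).

[5] B. Fornberg, Infinite-order accuracy limit of finite difference formulas in the complex plane, *IMA J. Numer. Anal.* 43 (2023).

[6] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).

[7] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky, Adaptive recovery of signals by convex optimization, *COLT*, PMLR 40 (2015), 929–955.

[8] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii, Adaptive denoising of signals with local shift-invariant structure, arXiv:1806.04028.

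[9] V. Ganapathy Iyer, A note on integral functions of order 2 bounded at the lattice points, *J. London Math. Soc.* 11 (1936).

[10] A. Juditsky, A. Nemirovski, Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, arXiv:0809.0814. Statement numbers refer to this version.

[11] A. Juditsky, A. Nemirovski, Nonparametric denoising signals of unknown local structure, II: Nonparametric regression estimation, arXiv:0903.0913.

[12] P. Kuchment, *Floquet Theory for Partial Differential Equations*, Birkhäuser, 1993.

[13] D. M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383.

[14] D. Ostrovsky, Z. Harchaoui, A. Juditsky, A. Nemirovski, Structure-blind signal recovery, *NIPS* (2016), arXiv:1607.05712.

[15] A. M. Perelomov, On the completeness of a system of coherent states, *Theoret. and Math. Phys.* 6 (1971).

[16] A. Pfluger, On analytic functions bounded at the lattice points, *Proc. London Math. Soc.* (2) 42 (1937).
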